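# A Short Proof of Quasi-Optimality for Rate-Constrained Distributed Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the Li–AlRegib rule for dividing $B$ bits among sensors that use probabilistic quantization and quasi-BLUE fusion. Allocations are compared by the standard upper bound on the mean square error (MSE). When the rule spends the budget exactly, Li and AlRegib's theorem gives a lower bound on this criterion for every allocation and places the rule within a factor 2.2872 of it. We prove the lower bound with a single chain of four inequalities, using no convexity, reordering of rates, or bit-by-bit replacement. Comparing two consecutive rates then gives the factor $16/7<2.2872$, which is the best possible relative to that lower bound.**

## I. INTRODUCTION

A sensor network with a fixed communication budget can collect a few precise messages or many coarse ones. When the sensors have different noise levels, choosing between these options is a nonlinear integer program, and simple rules with guarantees are valuable.

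Several versions of the problem have been studied. The work of [3] treats estimation from one-bit messages in Gaussian noise. The works of [4], [5] combine probabilistic quantization with linear fusion to save energy, and [6] gives exact and greedy rate allocation methods for a Gaussian source. The closest work, and the source of the theorem proved here, is that of Li and AlRegib [1], [2]. In their rule, each sensor chooses the rate that minimizes its *equivalent 1-bit MSE function*, and sensors are admitted in order of increasing noise until the budget is spent.

The guarantee in [1] consists of an upper bound and a lower bound. The lower bound is the substantial part. Its proof transforms an arbitrary allocation by changing the active set, sorting the rates, and then moving bits one at a time. Each move is justified by a replacement lemma, which relies on convexity of the equivalent 1-bit MSE function. The upper bound rests on a scalar inequality that [1] supports with a plot. We have not been able to consult the journal version [2], so our comparison is with [1], and we claim no priority for an analytic proof of the scalar inequality.

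In this paper, we bound an arbitrary allocation directly. We give each sensor a price in bits per unit of precision. We then show that the precision gained from the sensors that the rule rejects is less than the precision lost to quantization at those it selects. The comparison at a threshold price is classical: it underlies Dantzig's solution of the continuous knapsack problem [7] and the Neyman–Pearson lemma [8], and pricing is standard in bit allocation [9]. Our contribution is the observation that this one comparison replaces all three transformations, the replacement lemma, and the convexity behind it. No cited result is needed in the proofs.

Section II sets up the problem. Section III introduces the price and applies it to identical sensors. Section IV proves the two bounds for general networks. Section V gives two examples that mark the limits of the results, and Section VI concludes.

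## II. PROBLEM STATEMENT AND BACKGROUND

There are $N$ sensors, and sensor $k$ observes $x_k=\theta+n_k\in[-W,W]$. The noises have mean zero and are uncorrelated, with variances
$$0<\sigma_1^2\le\cdots\le\sigma_N^2 .$$
An *allocation* is a nonzero vector $\mathbf b=(b_1,\dots,b_N)$ of nonnegative integers with $\sum_k b_k\le B$. Sensor $k$ is active if $b_k\ge1$.

An active sensor uses $2^{b_k}$ equally spaced levels from $-W$ to $W$. Using independent randomness, it rounds $x_k$ to one of the two neighboring levels $a\le x_k\le a'$, so that its message $m_k$ has conditional mean $x_k$. The conditional variance is $(x_k-a)(a'-x_k)\le(a'-a)^2/4$. Hence the errors $m_k-\theta$ have mean zero, are uncorrelated, and have variances at most $f(\sigma_k^2,b_k)$, where
$$f(\sigma^2,b)=\sigma^2+q(b),\qquad q(b)=\frac{W^2}{(2^b-1)^2}.$$

Define the *precision* of sensor $k$ as $p_k=1/f(\sigma_k^2,b_k)$ if it is active and $p_k=0$ otherwise. In both cases,
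$$0\le p_k<1/\sigma_k^2. \tag{1}$$
The quasi-BLUE (quasi best linear unbiased estimator) is $\hat\theta=\sum p_km_k/\sum p_k$, with sums over the active sensors. Adding variances gives
$$\mathbb E(\hat\theta-\theta)^2\le D(\mathbf b):=\Big(\sum_{k=1}^N p_k\Big)^{-1}. \tag{2}$$

As in [1], the problem is to minimize the *MSE bound* $D(\mathbf b)$ over all allocations. The benchmark is
$$E_K=\Big(\sum_{k=1}^K\frac1{\sigma_k^2}\Big)^{-1},$$
the MSE of the BLUE formed from the first $K$ unquantized observations. The statistical model is used only to obtain (2). The inequalities for $D$ below hold for all $W>0$ and all positive variances.

## III. DISTRIBUTED ESTIMATION IN HOMOGENEOUS SENSOR NETWORKS

The equivalent 1-bit MSE function of [1] is $g(\sigma^2,b)=b\,f(\sigma^2,b)$. It tends to infinity with $b$, so it has a minimum over the positive integers. For each sensor, choose any minimizer $\beta_k$ and set
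$$c_k=g(\sigma_k^2,\beta_k)=\min_{b\ge1}g(\sigma_k^2,b).$$
In any network and for any allocation,
$$c_k\,p_k\le b_k. \tag{3}$$
Indeed, both sides vanish if $b_k=0$, and otherwise (3) says that $c_k\le g(\sigma_k^2,b_k)$. Thus $c_k$ is the lowest price, in bits, of a unit of precision at sensor $k$.

If all variances are equal, the sensors share a price $c$ and a minimizer $\beta$. Summing (3) gives $D(\mathbf b)\ge c/B$. If $B/\beta$ is an integer no larger than $N$, equality is attained by giving $\beta$ bits to each of $B/\beta$ sensors. This is the homogeneous optimality result of [1].

## IV. DISTRIBUTED ESTIMATION IN HETEROGENEOUS SENSOR NETWORKS

Suppose that $B\ge\beta_1$, and let $K\le N$ be the largest index with $\beta_1+\dots+\beta_K\le B$. The Li–AlRegib allocation is
$$\mathbf b^{\mathrm{LA}}=(\beta_1,\dots,\beta_K,0,\dots,0).$$

**Theorem 1.** *The Li–AlRegib allocation and its quasi-BLUE $\hat\theta_{\mathrm{LA}}$ satisfy*
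$$\mathbb E(\hat\theta_{\mathrm{LA}}-\theta)^2\le D(\mathbf b^{\mathrm{LA}})\le\tfrac{16}{7}E_K<2.2872\,E_K .$$

*Proof:* Fix a sensor and drop its index. The inequality $g(\sigma^2,\beta)\le g(\sigma^2,\beta+1)$ rearranges to
$$\sigma^2\ge\beta\,q(\beta)-(\beta+1)\,q(\beta+1).$$
If $\beta=1$, the right side equals $\frac79q(1)$, since $q(2)=q(1)/9$. If $\beta\ge2$, it exceeds $\frac{3\beta-1}{4}q(\beta)\ge\frac54q(\beta)$, since $q(\beta+1)<q(\beta)/4$. In both cases $q(\beta)\le\frac97\sigma^2$, so $f(\sigma^2,\beta)\le\frac{16}7\sigma^2$.

Therefore $p_k\ge 7/(16\sigma_k^2)$ for each $k\le K$. Sum over $k$ and apply (2). ∎

We now prove the lower bound, under the same exact-budget assumption as in [1].

**Theorem 2.** *Suppose that $\beta_1+\dots+\beta_K=B$. Then every allocation $\mathbf b$, with any set of active sensors, satisfies*
$$D(\mathbf b)>E_K .$$

*Proof:* Since $g(\sigma^2,b)$ increases with $\sigma^2$ for each $b$, the prices satisfy $c_1\le\dots\le c_N$. Since $g(\sigma^2,b)>b\sigma^2$, we also have $\beta_k<c_k/\sigma_k^2$. Hence
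$$
\begin{aligned}
c_K\sum_{k>K}p_k
&\le\sum_{k>K}b_k
&&\text{by } c_K\le c_k \text{ and (3)}\\
&\le\sum_{k\le K}(\beta_k-b_k)
&&\text{by the budget}\\
&<\sum_{k\le K}c_k\Big(\frac1{\sigma_k^2}-p_k\Big)
&&\text{by } \beta_k<c_k/\sigma_k^2 \text{ and (3)}\\
&\le c_K\sum_{k\le K}\Big(\frac1{\sigma_k^2}-p_k\Big)
&&\text{by } c_k\le c_K \text{ and (1).}
\end{aligned}
$$
Dividing by $c_K$ and rearranging gives $\sum_{k=1}^Np_k<\sum_{k\le K}1/\sigma_k^2$. Take reciprocals. ∎

Together, the theorems give the quasi-optimality guarantee of [1]. When $\beta_1+\dots+\beta_K=B$,
$$E_K<\min_{\mathbf b}D(\mathbf b)\le D(\mathbf b^{\mathrm{LA}})\le\tfrac{16}{7}E_K .$$

*Remark (unused bits).* Without the exact-budget assumption, we still have
$$D(\mathbf b^{\mathrm{LA}})<\tfrac{16}{7}\Big(1+\frac1K\Big)\min_{\mathbf b}D(\mathbf b).$$
If $K=N$, then (1) gives $D(\mathbf b)>E_K$ directly. If $K<N$, Theorem 2 with the larger budget $\beta_1+\dots+\beta_{K+1}$ gives $D(\mathbf b)>E_{K+1}$, and the ordering of the variances gives $E_{K+1}\ge\frac K{K+1}E_K$. In both cases, Theorem 1 completes the argument.

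## V. EXAMPLES

Both examples use identical sensors and $W=1$. Then $g(\sigma^2,1)=\sigma^2+1$, $g(\sigma^2,2)=2\sigma^2+\frac29$, and $g(\sigma^2,b)>3\sigma^2$ for $b\ge3$.

### A. Sharpness of the Constant

Let $\frac79<\sigma^2<1$ and $B=N$. The unique minimizing rate is $\beta=1$, so $K=N$ and
$$D(\mathbf b^{\mathrm{LA}})/E_K=1+1/\sigma^2 .$$
This tends to $16/7$ as $\sigma^2$ decreases to $7/9$. Thus no smaller constant bounds $D(\mathbf b^{\mathrm{LA}})/E_K$ in general. We make no sharpness claim for the ratio of $D(\mathbf b^{\mathrm{LA}})$ to $\min_{\mathbf b}D(\mathbf b)$.

### B. The MSE Bound and the Actual MSE

The lower bound is sometimes described in [1] as a bound on the estimation MSE, although the quantity optimized and compared in its proof is $D$. The theorem has to be read as a statement about $D$.

To see this, take $N=B=2$, $\theta=0$, and independent noises equal to $\pm\sqrt{2/3}$ with equal probabilities. Then $\beta=2$, $K=1$, the budget is spent exactly, and $E_K=2/3$. Under the allocation $(1,1)$, the messages are independent uniform signs, so the actual MSE is $1/2<E_K$. The MSE bound is $D(1,1)=5/6>E_K$, as Theorem 2 requires.

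## VI. CONCLUSIONS

When the Li–AlRegib rule spends its budget exactly, its MSE bound is within a factor $16/7$ of a value below the MSE bound of every allocation. The upper bound follows by comparing each sensor's chosen rate with the next one. The lower bound follows by comparing each sensor's price with that of the last sensor selected.
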